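\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\ofr}{\textsc{Offr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\arms}{\mathcal{E}}
\newcommand{\hull}{\overline{\mathcal{E}}}
\newcommand{\dotp}[2]{\langle #1,\, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short convergence proof for online ranking\\ with fairness of exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system decides how much attention each item receives, and
sharing this attention fairly leads to concave objectives that tie together
the rankings of all users. Usunier, Do and Dohmatob showed that an online
Frank-Wolfe algorithm, \ofr, optimizes such objectives with regret
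$O(1/\sqrt t)$. The difficult part of their analysis is the stepsize, which is
the inverse of the random number of visits of the current user. In this paper,
we give a proof of their theorem in less than a page, under the same
assumptions and with a smaller bound. By symmetry, given the visit counts, the
current user is distributed proportionally to these counts, and this cancels
the random denominator exactly. The only probabilistic estimate left is the
variance of a binomial variable. As a by-product, we show that the regret is
$O(\ln^2(t)/t)$ when the gradients are exact.
\end{abstract}

\noindent\textbf{Keywords:} online ranking, fairness, Frank-Wolfe, exchangeability

\section{Introduction}

The rankings of a recommender system matter to the users who browse them and to
the producers whose items they display. Work on fairness of exposure accounts
for both sides through objectives that combine user utility with the
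distribution of exposure across items \citep{singh2018,biega2018,do2021}.
\citet{usunier2022} proposed to optimize these objectives online. Their
algorithm, \ofr, serves each incoming user by sorting an approximate gradient,
and their main theorem bounds its regret by $O(1/\sqrt t)$ after $t$ requests.

Two features separate this theorem from the usual analysis of Frank-Wolfe
algorithms. The first is that a request only changes the average exposures of
one user, drawn from a non-uniform distribution. The second is that the
stepsize is random: it equals $1/c_i$, where $c_i$ is the number of visits of
that user so far. The original proof conditions on the past, and is then left
with ratios that have binomial variables in their denominators. It bounds them
in separate lemmas, using the first and second inverse moments of the binomial
distribution \citep{chao1972} and a tuned Young inequality to decouple
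numerator and denominator.

In this paper, we show that these ratios do not have to be estimated. Our proof
relies on two descriptions of the user who arrives at time $t$:
\begin{enumerate}
\item Given the \emph{past}, this user is $i$ with probability $w_i$, the
activity of $i$. As in previous analyses, this turns the progress made on one
user into progress on the whole objective.
\item Given the \emph{counts at time $t$}, this user is $i$ with probability
$c_i/t$. The errors due to curvature and to the random stepsize both carry a
factor $1/c_i$, so the counts cancel and leave $1/t$.
\end{enumerate}
Compared to the original argument, we need no inverse moment and no decoupling,
and the bound we obtain is at least as good in every term.

Sec.~\ref{sec:framework} recalls the framework, and Sec.~\ref{sec:online} states
the algorithm and the theorem, which we prove in App.~\ref{app:main}.
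Sec.~\ref{sec:exact} applies the same idea to exact gradients. We review related
work in Sec.~\ref{sec:related} and conclude in Sec.~\ref{sec:conclusion}.

\section{Rankings and exposure}\label{sec:framework}

We work in the framework of \citet{usunier2022}, and recall the part of it that
the theorem requires.

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $\dotp{x}{y}$ for the dot
product, and $\mathbf 1\{\cdot\}$ for the indicator of an event.

\subsection{Exposure vectors}

There are $n$ users and $m$ items. User $i$ has an \emph{activity} $w_i>0$, with
$\sum_i w_i=1$. A recommendation is identified with its \emph{exposure vector},
which belongs to a finite set $\arms\subset[0,1]^m$. For top-$k$ rankings with
position weights $1\ge b_1\ge\dots\ge b_k\ge0$, this vector gives $b_r$ to the
item at rank $r$ and $0$ to unranked items, but our results hold for any such
$\arms$. We define
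\[
\hull=\mathrm{convexhull}(\arms),\qquad \Pi=\hull^{\,n},\qquad
B=\max_{a\in\arms}\norm{a}_1 .
\]
The row $\pi_i$ of a matrix $\pi\in\Pi$ is the average exposure vector of user $i$.

\subsection{Objective functions}

The objective $f$ is concave and differentiable on $\Pi$, and may depend on $w$.
We denote by $\pi^*$ a maximizer of $f$, and by
$g_i(\pi)=\frac1{w_i}\frac{\partial f}{\partial\pi_i}(\pi)\in\mathbb R^m$ the
normalized gradient of user $i$. For every $i\in[n]$, we assume:
\begin{itemize}
\item Boundedness: $\norm{g_i(\pi)}_\infty\le G_i$ for all $\pi\in\Pi$;
\item Smoothness: $\norm{g_i(\pi)-g_i(\pi')}_2\le L_i\norm{\pi_i-\pi'_i}_2$
whenever $\pi,\pi'\in\Pi$ differ only in row $i$.
\end{itemize}

\section{Convergence of online ranking}\label{sec:online}

\subsection{The online setting}

Users $i^{(1)},i^{(2)},\dots$ are drawn independently from $w$, and the system
answers $i^{(t)}$ with an exposure vector $a^{(t)}\in\arms$. The counts and the
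average exposures at time $t$ are
\[
c_i^{(t)}=\sum_{\tau\le t}\mathbf 1\{i^{(\tau)}=i\},\qquad
\pi_i^{(t)}=\frac1{c_i^{(t)}}\sum_{\tau\le t}\mathbf 1\{i^{(\tau)}=i\}\,a^{(\tau)} .
\]
As long as $c_i^{(t)}=0$, we set $\pi_i^{(t)}=\pi_i^{(0)}$, where
$\pi^{(0)}\in\Pi$ is arbitrary. The \emph{regret} is
$R^{(t)}=f(\pi^*)-\E[f(\pi^{(t)})]$.

\subsection{\ofr{} and its regret}

At time $t$, the algorithm has an approximate gradient $\hat g_i^{(t)}$ for each
user $i$, determined by $i^{(1)},\dots,i^{(t-1)}$. Breaking ties arbitrarily,
it plays
\begin{equation}\label{eq:rule}
a^{(t)}\in\argmax_{a\in\arms}\ \dotp{\hat g^{(t)}_{i^{(t)}}}{a}.
\end{equation}
For rankings, \eqref{eq:rule} is a top-$k$ sort \citep{do2021}.

\begin{theorem}[Regret of \eqref{eq:rule}]\label{thm:main}
Suppose that for all $i\in[n]$ and $t\ge1$,
\begin{equation}\label{eq:approx}
\E\Big[\norm{\hat g_i^{(t)}-g_i(\pi^{(t-1)})}_\infty\Big]\le\frac{D_i}{\sqrt t}.
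\end{equation}
Then, for all $t\ge1$,
\begin{equation}\label{eq:bound}
R^{(t)}\le 2B\sum_{i=1}^n L_i\,\frac{\ln(et)}{t}
+\frac{4B\sum_{i=1}^n\big(\sqrt{w_i}\,G_i+w_iD_i\big)}{\sqrt t}.
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:main}. Since $w_i\le\sqrt{w_i}$, the bound
\eqref{eq:bound} implies Theorem~2 of \citet{usunier2022}, which states under the
same assumptions that
\[
R^{(t)}\le 2B\sum_{i=1}^n (L_i+G_i)\frac{\ln(et)}{t}
+\frac{6B\sum_{i=1}^n\sqrt{w_i}\,(G_i+D_i)}{\sqrt t}.
\]

\section{Application to exact gradients}\label{sec:exact}

Both bounds above remain of order $1/\sqrt t$ when $D_i=0$.
\citet[Sec.~4.1]{usunier2022} attribute this to the random stepsize, and expect
that the rate cannot be improved. A short addition to our proof shows that the
stepsize only costs $O(\ln^2(t)/t)$.

\begin{proposition}\label{prop:fast}
Under the assumptions of Theorem~\ref{thm:main}, for all $t\ge1$,
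\[
R^{(t)}\le 12B\sum_{i=1}^n(L_i+G_i)\frac{\ln^2(et)}{t}
+\frac{24B\sum_{i=1}^n w_iD_i}{\sqrt t}.
\]
\end{proposition}

We prove this result in App.~\ref{app:fast}; Theorem~\ref{thm:main} does not
depend on it. It shows that when the activities are known, so that exact
gradients are available, \ofr{} has the $1/t$ dependence on time of batch
Frank-Wolfe up to logarithmic factors.

\section{Related Work}\label{sec:related}

Fairness of exposure was formulated by \citet{singh2018} and \citet{biega2018},
and \citet{do2021} applied the algorithm of \citet{frank1956} to it in the batch
setting. The online setting, the algorithm and the $O(1/\sqrt t)$ guarantee are
due to \citet{usunier2022}, whose proof is the only earlier one we know of.

The closest later analysis is that of \citet{do2023}, for contextual bandits
with concave rewards. Their objective is a function of one reward vector
averaged over all rounds, so their stepsize is the deterministic $1/t$. The
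difficulty we address comes from averaging separately over the visits of each
user, and does not arise there.

\paragraph{Relationship to Frank-Wolfe analyses} We keep the standard outline
that \citet{usunier2022} also follow. Averaging over a random block comes from
\citet{lacoste2013}, the treatment of approximate gradients appears in
\citet{lafond2015} and \citet{berthet2017}, and the latter also telescope
$tR^{(t)}$. The idea of comparing $w_i/c_i$ with $1/t$ is taken from
\citet{usunier2022}. Our contribution is to make this comparison on the sampled
user, before any expectation is taken, and then to condition on the counts.

\paragraph{Relationship to leave-one-out arguments} The symmetry between the
last sample and the previous ones is classical. It underlies the Good-Turing
estimator \citep{good1953} and leave-one-out bounds in learning theory
\citep{haussler1994}. In Q-learning, \citet{chen2025} take the related view that
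count-based stepsizes perform importance sampling with empirical frequencies.

\section{Conclusion and discussion}\label{sec:conclusion}

We gave a short proof of the regret bound of \ofr, in which one symmetry
replaces the estimates on inverse binomial moments. The argument has two
limitations. First, it uses that arrivals are independent and identically
distributed, so, like the original theorem, it does not cover activities that
drift over time. Second, Proposition~\ref{prop:fast} only improves the rate when
the gradients are accurate. With estimated activities the guarantee is still
$O(1/\sqrt t)$, and we do not know whether this is tight for the fairness
objectives of \citet{usunier2022}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminary remarks}

Fix $t\ge1$, and write $I=i^{(t)}$, $c=c^{(t)}$, $a=a^{(t)}$, $\pi=\pi^{(t-1)}$ and
$\pi'=\pi^{(t)}$. The counts include the current visit, so $c_I\ge1$. Only row
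$I$ changes at time $t$, and $\pi'_I-\pi_I=(a-\pi_I)/c_I$, including on a first
visit. Since $\hull\subset[0,1]^m$, all $x,y\in\hull$ satisfy
$\norm{x-y}_2^2\le\norm{x-y}_1\le2B$.

Permuting $i^{(1)},\dots,i^{(t)}$ changes neither their joint distribution nor
$c$. The $t$ probabilities $\mathbb P(i^{(\tau)}=i\mid c)$, $\tau\le t$, are
therefore equal. They sum to $c_i$, so $\mathbb P(I=i\mid c)=c_i/t$. Hence, for
any non-negative functions $\phi_1,\dots,\phi_n$,
\begin{equation}\label{eq:cancel}
\E\Big[\frac{\phi_I(c_I)}{c_I}\Big]
=\E\Big[\sum_{i:\,c_i\ge1}\frac{c_i}{t}\cdot\frac{\phi_i(c_i)}{c_i}\Big]
\le\frac1t\sum_{i=1}^n\E\big[\phi_i(c_i)\big].
\end{equation}

\subsection{Proof of the regret bound}

We bound the expectation of $Y=\dotp{g_I(\pi')}{a-\pi_I}$ from above and from
below.

\paragraph{Step 1: upper bound} By concavity of $f$ at $\pi'$, and then
$|Y|\le2BG_I$,
\begin{equation}\label{eq:progress}
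t\big(f(\pi')-f(\pi)\big)\ \ge\ \frac{tw_I}{c_I}\,Y\ \ge\
Y-2B\,\frac{G_I\,|tw_I-c_I|}{c_I}.
\end{equation}
The count $c_i$ is binomial with mean $tw_i$ and variance at most $tw_i$, so
$\E|tw_i-c_i|\le\sqrt{tw_i}$. Taking expectations, with \eqref{eq:cancel} for
the last term, gives
\begin{equation}\label{eq:upper}
\E[Y]\le t\big(R^{(t-1)}-R^{(t)}\big)+2B\sum_{i=1}^n\frac{\sqrt{w_i}\,G_i}{\sqrt t}.
\end{equation}

\paragraph{Step 2: lower bound} Let
$\delta_i=\norm{\hat g_i^{(t)}-g_i(\pi)}_\infty$. For every $x\in\hull$, we use
smoothness, and then $\dotp{\hat g_I^{(t)}}{a-x}\ge0$ from \eqref{eq:rule}, to get
\begin{equation}\label{eq:gap}
Y\ \ge\ \dotp{g_I(\pi)}{a-\pi_I}-\frac{2BL_I}{c_I}
\ \ge\ \dotp{g_I(\pi)}{x-\pi_I}-2B\delta_I-\frac{2BL_I}{c_I}.
\end{equation}
Take $x=\pi^*_I$. Given the past, $I$ has distribution $w$. Thus
$\E[\delta_I]=\sum_iw_i\E[\delta_i]$, and the last dot product has expectation
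$\E\dotp{\nabla f(\pi)}{\pi^*-\pi}$, which is at least $R^{(t-1)}$ by concavity.
With \eqref{eq:approx} and \eqref{eq:cancel}, we obtain
\begin{equation}\label{eq:lower}
\E[Y]\ge R^{(t-1)}-2B\sum_{i=1}^n\Big(\frac{w_iD_i}{\sqrt t}+\frac{L_i}{t}\Big).
\end{equation}

Together, \eqref{eq:upper} and \eqref{eq:lower} give
\[
tR^{(t)}-(t-1)R^{(t-1)}\le
2B\sum_{i=1}^n\Big(\frac{L_i}{t}+\frac{\sqrt{w_i}\,G_i+w_iD_i}{\sqrt t}\Big).
\]
Summing over time, with $\sum_{\tau\le t}1/\tau\le\ln(et)$ and
$\sum_{\tau\le t}1/\sqrt\tau\le2\sqrt t$, proves \eqref{eq:bound}. \qed

\section{Proof of Proposition~\ref{prop:fast}}\label{app:fast}

We keep the notation of App.~\ref{app:main}, and set $\rho=tw_I/c_I$ and
$Z=2B(\delta_I+L_I/c_I)$. Step~2 shows that $\E[Y]\ge R^{(t-1)}-\E[Z]$ and
$\E[Z]\le2B\sum_i(w_iD_i/\sqrt t+L_i/t)$. Taking $x=\pi_I$ in \eqref{eq:gap} also
gives $Y\ge-Z$, and so $|Y|\le Y+2Z$.

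Let $\epsilon\in(0,1]$ and $u=|\rho-1|$. Then
$u\le\epsilon+u^2/(\epsilon\rho)$. This is clear if $u\le\epsilon$, and otherwise
$\epsilon\rho\le\epsilon(1+u)\le u+\epsilon$ gives
$(u-\epsilon)\epsilon\rho\le u^2$. The first inequality of \eqref{eq:progress}
now yields
\[
t\big(f(\pi')-f(\pi)\big)\ge Y-u|Y|
\ge(1-\epsilon)Y-2\epsilon Z-\frac{2B}{\epsilon}\cdot\frac{G_I\,(tw_I-c_I)^2}{tw_I\,c_I}.
\]
By \eqref{eq:cancel} and the binomial variance, the last fraction has
expectation at most $\sum_iG_i/t$. Taking expectations and using
$1+\epsilon\le2$, we obtain
\[
tR^{(t)}\le(t-1+\epsilon)R^{(t-1)}+\kappa_t,\qquad\text{where }
\kappa_t=2B\sum_{i=1}^n\Big(\frac{2w_iD_i}{\sqrt t}+\frac{2L_i}{t}+\frac{G_i}{\epsilon t}\Big).
\]
Fix $T\ge1$, let $\ell=\ln(eT)\ge1$, and choose $\epsilon=1/\ell$. For $t\ge2$,
this recursion multiplies $(t-1)R^{(t-1)}$ by $1+\epsilon/(t-1)$, and the product
of these factors up to time $T$ is at most $\exp(\epsilon\ell)<3$. By concavity,
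$R^{(0)}\le2B\sum_iG_i$. Therefore
\[
TR^{(T)}\le3\Big(R^{(0)}+\sum_{t=1}^T\kappa_t\Big)
\le6B\sum_{i=1}^n\Big(4w_iD_i\sqrt T+2\ell L_i+(1+\ell^2)G_i\Big).
\]
Since $1\le\ell\le\ell^2$, dividing by $T$ gives the result. \qed

\end{document}
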